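# On the Effect of Kernel Shape on Coverage Accuracy in Nonparametric Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel smoothing, the order of the kernel is understood to govern rates, and its shape only constants. We show that this fails for the coverage error of confidence intervals. For the usual Wald interval for a density, with a Normal critical value and a kernel of fixed order $k\ge4$, the best attainable rate depends on the nominal level. Below about 91.67% it is the familiar $n^{-k/(k+1)}$, whatever the kernel. Above that level some kernel gives coverage error $O(n^{-3/2})$, and at 95% no kernel does better. For robust bias correction with minimum variance kernels, moving the bandwidth ratio from 1 to about 1.402 already improves the 95% interval from $n^{-4/5}$ to $n^{-1}$. For regression we allow the variance estimator its own kernel, and give moment identities that make the Studentized statistic standard Normal to any prescribed order, apart from smoothing bias. They work for all levels and error distributions at once, at interior and boundary points, and at arbitrarily small cost in asymptotic variance.

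## 1 Introduction

A kernel-based confidence interval requires a bandwidth and a kernel, and the theory of coverage accuracy has concentrated on the bandwidth. Hall (1992a) and Calonico, Cattaneo and Farrell (2018, hereafter CCF) found that, for a kernel of order $k$, the coverage error of the Wald interval has three leading terms, of orders
$$
\frac1{nh},\qquad nh^{1+2k},\qquad h^k .
$$
Balancing them gives $n^{-k/(k+1)}$. Robust bias correction (RBC) with second-order kernels has $k=4$, and hence rate $n^{-4/5}$. Calonico, Cattaneo and Farrell (2022) showed that rates of this form are minimax among local polynomial Wald intervals.

In their supplement (Section S.I.2.3), CCF suggest finding the kernel that minimizes the constant in this rate. That presumes the minimum is positive. We ask a prior question: *with order and smoothness held fixed, can the shape of the kernel change the rate itself, and by how much?* The question is natural for RBC, where the kernel used to estimate the bias is a free function that has no effect on the original point estimate.

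For densities the answer depends on the critical value $z$. If $z<\sqrt3$, shape affects only constants. If $z>\sqrt3$, the first three terms of the expansion that do not involve bias can be removed together, leaving a coverage error of $O(n^{-3/2})$. This is faster than the $n^{-1}$ of an ordinary parametric Wald interval. At the 95% level we prove a matching lower bound. Thus, with fourth-order kernels, the best 90% interval has error of order $n^{-4/5}$ and the best 95% interval has error of order $n^{-3/2}$.

For regression the expansion involves unknown error moments, and this cancellation is unavailable. The obstacle is that the fixed-$n$ variance estimator weights squared residuals by the square of the kernel. Once the two weights are chosen separately, any number of Edgeworth terms can be removed without estimating any of them. With $k$ derivatives, the coverage error can then be made $O(n^{-\gamma})$ for any $\gamma<k$.

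Earlier improvements in accuracy modify the critical value or the statistic, through the bootstrap (Hall, 1992a), empirical likelihood (Chen, 1996) or Cornish–Fisher corrections (Withers and Nadarajah, 2008). Optimal kernel theory (Gasser, Müller and Mammitzsch, 1985) concerns constants, as do the length-optimal choices of Calonico, Cattaneo and Farrell (2022). The closest idea to ours is that of Csörgő and Nasari (2015) and Nasari (2016), who attach random weights to a $t$-statistic for a mean to reduce its skewness and reach error $O(1/n)$. Matching the moments of weights is also familiar from the wild bootstrap (Mammen, 1993). The value $\sqrt3$ is a known threshold for the $t$-test (Bakirov and Székely, 2006), and the polynomials in our Theorem 1 are those in the expansion of Student's statistic (Hall, 1992b; Gerlovina and Hubbard, 2021).

Section 2 treats densities, Section 3 treats regression, and Section 4 concludes. All proofs are in the supplement.

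## 2 Density Estimation and Inference

We observe a random sample $X_1,\dots,X_n$ with density $f$, and the target is $f(x)$. Fix constants $0<c_0<C_0$ and $0<r_0\le1/(2C_0)$.

**Assumption 2.1 (Data-generating process).** $f$ belongs to the class $\mathcal F_k$ of densities that, on $[x-r_0,x+r_0]$, are $k$ times continuously differentiable with $f\ge c_0$ and $|f^{(l)}|\le C_0$ for $0\le l\le k$.

Let $X_{h,i}=(X_i-x)/h$, $z=\Phi^{-1}(1-\alpha/2)$ and $t=z^2$. Bandwidths are nonrandom, with $h\to0$ and $nh\to\infty$ throughout. For a kernel $M$ we study the interval $I=[\hat f\pm z\hat\sigma/\sqrt{nh}]$, where
$$
\hat f=\frac1{nh}\sum_{i=1}^nM(X_{h,i}),\qquad
\hat\sigma^2=\frac1{nh}\sum_{i=1}^nM(X_{h,i})^2-h\hat f^2 .
$$
This covers undersmoothing. It also covers the RBC interval of CCF: with second-order kernels $K$ and $L$ and bandwidth ratio $\rho$, take
$$
M_\rho(u)=K(u)-\rho^3\mu_{K,2}L''(\rho u),\qquad \mu_{K,2}=\tfrac12\int u^2K .\tag{1}
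$$

**Assumption 2.2 (Kernel).** $M$ is bounded, even, supported in $[-1,1]$, and does not depend on $n$. It has order $k\ge2$: $\int M=1$, $\int u^lM=0$ for $0<l<k$, and $\int u^kM\ne0$. On some interval $M$ has a continuous, nonvanishing derivative.

The last requirement replaces Cramér's condition. Our upper bounds do not use $\int u^kM\ne0$.

### 2.1 A Higher Order Expansion of Coverage Error

Put $\vartheta_r=\int M^r$. The shape of $M$ enters through $a_r=\vartheta_r/\vartheta_2^{r-1}$, which is unchanged when $M(u)$ is replaced by $cM(cu)$. The effective sample size is $\lambda=nhf(x)/\vartheta_2$. Define
$$
\begin{aligned}
Q_1&=b_1a_4-b_2a_3^2,\\
Q_0&=b_1(2a_4-4a_3)-b_2(3a_3^2-6a_3)-t/2,\\
Q_2&=c_1a_6+c_2a_3a_5+c_3a_4^2+c_4a_3^2a_4+c_5a_3^4,
\end{aligned}
$$
where $b_1=(t-3)/12$, $b_2=(t+3)(t-1)/18$, and
$$
\begin{aligned}
c_1&=-(2t^2-5t-15)/90,\\
c_2&=(t^3+8t^2-5t-30)/60,\\
c_3&=-(t^3-21t^2+33t+111)/288,\\
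c_4&=(t^4-12t^3-90t^2+36t+261)/216,\\
c_5&=-(t^5+5t^4-90t^3-450t^2+45t+945)/1944 .
\end{aligned}
$$

**Theorem 1.** *Under Assumptions 2.1 and 2.2, uniformly over $\mathcal F_k$,*
$$
\begin{aligned}
\mathbb P[f(x)\in I]=1-\alpha&+2z\phi(z)\Big\{\frac{Q_1}\lambda+\frac{Q_0}n+\frac{Q_2}{\lambda^2}\Big\}\\
&+O\Big(\frac1{(nh)^3}+\frac1{n^2h}+\frac hn+h^k+nh^{1+2k}\Big).
\end{aligned}
$$

None of $Q_0,Q_1,Q_2$ depends on $f$, so a kernel that removes them does so for every density.

**Remark 1.** The polynomial $q_1$ printed in CCF has $t^2-4t+15$ where we have $(t+3)(t-1)$. Our version is derived in the supplement and agrees with the classical expansion for the Studentized mean (Hall, 1992b, Section 2.6).

### 2.2 Coverage Error and the Role of the Confidence Level

To exclude cancellations that occur only at a particular $f$, we measure accuracy by
$$
\mathrm{CE}=\sup_{f\in\mathcal F_k}\big|\mathbb P[f(x)\in I]-(1-\alpha)\big| .
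$$
Constants implicit in $\asymp$ and $\gtrsim$ may depend on the kernel. Our main result for densities is the following.

**Theorem 2.** *Consider kernels satisfying Assumption 2.2, and bandwidths with $nh\ge n^\delta$ for some $\delta>0$.*

**(a)** *If $z<\sqrt3$, then $\mathrm{CE}\asymp(nh)^{-1}+\min\{1,nh^{1+2k}\}$ for every kernel. The best rate is $n^{-k/(k+1)}$.*

**(b)** *If $z=\sqrt3$, then $\mathrm{CE}\gtrsim n^{-1}$ for every kernel and bandwidth, and this rate is attained.*

**(c)** *If $z>\sqrt3$, then for every even $k\ge4$ there is an infinitely differentiable kernel of order $k$ with $Q_0=Q_1=Q_2=0$. With $h\asymp n^{-1/2}$ it has $\mathrm{CE}=O(n^{-3/2})$. Every kernel has $\mathrm{CE}\gtrsim h/n$.*

**(d)** *If $\alpha=0.05$, then $\mathrm{CE}\gtrsim n^{-3/2}$ for every kernel and bandwidth.*

The threshold corresponds to the level $2\Phi(\sqrt3)-1\approx0.9167$. At conventional levels, skewness of the kernel values lowers coverage. Their kurtosis lowers it when $z<\sqrt3$ and raises it when $z>\sqrt3$. Only in the second case can the two effects offset each other.

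The limit in part (d) has a different source. A faster rate would require four equations in $a_3,\dots,a_6$ to hold. At the 95% level they have exactly two solutions, and both have $\int M^6<0$.

### 2.3 Practical Choices for Robust Bias Correction

For $k=4$, the kernel in Theorem 2(c) can be implemented as RBC with $\rho=1$ and any continuous, even, second-order $K$ on $[-1,1]$. Define $L$ by integrating $(K-M)/\mu_{K,2}$ twice from $-1$. The moment conditions on $K$ and $M$ make $L$ even, supported in $[-1,1]$ and of integral one, and (1) holds. Only the bias kernel changes.

Part of the gain needs no new kernel. One of the pairs recommended by CCF is the minimum variance pair, $K=1/2$ and $L''(u)=\frac{15}4(3u^2-1)$ on $[-1,1]$, with $\rho=1$.

**Corollary 1.** *For these kernels and any $z>\sqrt3$, there is $\rho^*\in(1,2)$ such that the RBC interval has $\mathrm{CE}=O(n^{-1})$ over $\mathcal F_4$ whenever $n^{-1/2}\lesssim h\lesssim n^{-1/4}$. For $\alpha=0.05$ one may take $\rho^*\approx1.402$.*

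The table gives the orders implied by Theorem 1 when $k=4$.

| $h$ | Length | CE if $Q_1\neq0$ | CE if $Q_1=0$ | CE if $Q_0=Q_1=Q_2=0$ |
|---|---|---|---|---|
| $n^{-1/5}$ | $n^{-2/5}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $n^{-1/4}$ | $n^{-3/8}$ | $n^{-3/4}$ | $n^{-1}$ | $n^{-1}$ |
| $n^{-1/3}$ | $n^{-1/3}$ | $n^{-2/3}$ | $n^{-1}$ | $n^{-4/3}$ |
| $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-3/2}$ |

The extra accuracy costs length, because it uses smaller bandwidths. At equal $h$, the 95% interval with $\rho^*$ is also about 1.86 times as long as that with $\rho=1$. In return, its rate holds over a whole range of bandwidths.

## 3 Regression Estimation and Inference

Now $(X_i,Y_i)$ is a random sample and the target is $m(x)=\mathbb E[Y\mid X=x]$. Let $e=Y-m(x)$. Let $\mathcal U=[-1,1]$ at an interior point and $\mathcal U=[0,1]$ at a left boundary point.

**Assumption 3.1 (Data-generating process).** For $y\in x+r_0\mathcal U$:

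(i) $X$ has a density with $c_0\le f(y)\le C_0$, and $\mathbb E[|e|^r\mid X=y]\le C_r$ for every $r\ge1$;

(ii) for every $r\ge0$, $g_r(y)=f(y)\mathbb E[e^r\mid X=y]$ has $k$ continuous derivatives bounded by $C_r$;

(iii) the law of $e$ given $X=y$ is at least $c_0\pi$, where $\pi$ is a probability measure on $\{c_0\le|e|\le C_0\}$ that does not depend on $y$.

Conditions (i) and (ii) are stronger than those of CCF. Condition (iii) allows discrete outcomes, including binary ones. Our upper bounds are uniform over distributions that share these constants.

### 3.1 Variance Estimation

For a kernel $K$ and a variance kernel $W\ge0$, define
$$
T(\theta)=\frac{\sum_iK(X_{h,i})(Y_i-\theta)}{\{\sum_iW(X_{h,i})(Y_i-\theta)^2\}^{1/2}},\qquad I=\{\theta:|T(\theta)|\le z\},
$$
and write $T=T(m(x))$. Fixed-$n$ Studentization corresponds to $W=K^2$. As with Wilson's and Fieller's intervals, $I$ is found by solving a quadratic inequality.

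**Assumption 3.2 (Kernels).** $K$ and $W$ are bounded, supported in $\mathcal U$, and do not depend on $n$. Also $\int K=1$ and $\int u^lK=0$ for $0<l<k$. On some interval, $K$ has a continuous, nonvanishing derivative and $W$ is a positive constant multiple of $K^2$.

Substitute $\theta=m(x)+y/\sqrt{nh}$ in the quadratic and apply the law of large numbers. This shows that $I$ is an interval with probability tending to one, and that, when $nh^{1+2k}=O(1)$, its length is
$$
2z\Big\{\frac{\mathbb V[Y\mid X=x]\int W}{nhf(x)}\Big\}^{1/2}\{1+o_P(1)\}.\tag{2}
$$

Our choice of kernels starts from the fact underlying the Gaussian multiplier bootstrap. If $K(X_{h,i})$ equalled $W(X_{h,i})^{1/2}$ times an independent standard Normal variable, $T$ would be exactly standard Normal. That is impossible, since it forces $\int K=0$. But $\int K$ enters the distribution of $T$ multiplied by $\mathbb E[e\mid X=x]=0$, so we may try to match only the higher moments. With $\gamma_i$ the $i$th standard Normal moment, we require
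$$
\int u^lK^iW^j=\gamma_i\int u^lW^{j+i/2}
\qquad\text{for } 2\le i+2j\le R+1,\quad 0\le l<k.\tag{3}
$$

### 3.2 Higher Order Expansions of Coverage Error

**Theorem 3.** *Let Assumptions 3.1 and 3.2 hold, and let $R\ge1$ be an integer.*

**(a)** *If (3) holds, then for all $z_1<z_2$ and all $\alpha$,*
$$
\begin{aligned}
\mathbb P[z_1\le T\le z_2]&=\Phi(z_2)-\Phi(z_1)+O\big((nh)^{-R/2}+\sqrt{nh}\,h^k\big),\\
\mathbb P[m(x)\in I]&=1-\alpha+O\big((nh)^{-R/2}+h^k+nh^{1+2k}\big).
\end{aligned}
$$

*For the remaining parts, let $f$ be constant near $x$ and let $e$ be independent of $X$.*

**(b)** *Suppose $\mathbb Ee^r\ne0$ for $2\le r\le R+1$. If $\mathbb P[z_1\le T\le z_2]=\Phi(z_2)-\Phi(z_1)+O((nh)^{-R/2})$ for all $z_1<z_2$, then (3) holds for $l=0$.*

**(c)** *If $W=K^2$, $e$ is symmetric and $z\ne\sqrt3$, then the coverage error of $I$ has exact order $(nh)^{-1}$ for every $K$.*

Thus the Gaussian identities are forced by accuracy at all levels, and they cannot be reached while $W$ is tied to $K^2$.

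### 3.3 Kernel Choice and Interval Length

The identities can be met by modifying any standard kernel.

**Theorem 4.** *Let $(K_0,K_0^2)$ satisfy Assumption 3.2. For every $R$ and $\varepsilon>0$ there are step functions $A$ and $B>0$ such that $K=AK_0$ and $W=BK_0^2$ satisfy Assumption 3.2 and (3), with*
$$
\int u^kK=\int u^kK_0,\qquad \int W=\int K^2\le(1+\varepsilon)\int K_0^2 .
$$

Taking $R\ge2k\beta/(1-\beta)$ in Theorems 3(a) and 4 gives the following.

**Corollary 2.** *Under Assumption 3.1, for every $\beta\in[1/(k+1),1)$ there is a pair $(K,W)$ for which $I$, with $h\asymp n^{-\beta}$, has coverage error $O(n^{-k\beta})$ at every level $\alpha$.*

For example, let $K_0$ be the fourth-order equivalent kernel of RBC local linear regression at an interior point. By (2), $I$ is asymptotically at most $\sqrt{1+\varepsilon}$ times as long as the RBC interval with the same bandwidth. Its coverage error can have any exponent below 4, compared with the minimax exponent $4/5$ of Calonico, Cattaneo and Farrell (2022). There is no contradiction: $I$ lies outside their class of intervals, and we assume smooth nuisance functions.

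## 4 Conclusion

Kernel shape can determine the rate of coverage error. For the density Wald interval it does so exactly when $z\ge\sqrt3$, and the best rate at the 95% level is $n^{-3/2}$. For regression, a separate variance kernel removes Edgeworth terms to any order.

Two limitations remain. At other levels above the threshold, Theorem 2 places the optimal exponent only between $3/2$ and $2$. Also, our results are asymptotic and we report no simulations. The kernels of Theorem 4 take large values on small sets when $\varepsilon$ is small, so their remainder constants may be large.

## 5 References

Bakirov, N. K., and Székely, G. J. (2006), "Student's t-Test for Gaussian Scale Mixtures," *Journal of Mathematical Sciences*, 139, 6497–6505.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018), "On the Effect of Bias Estimation on Coverage Accuracy in Nonparametric Inference," *Journal of the American Statistical Association*, 113, 767–779.

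Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2022), "Coverage Error Optimal Confidence Intervals for Local Polynomial Regression," *Bernoulli*, 28, 2998–3022; arXiv:1808.01398.

Chen, S. X. (1996), "Empirical Likelihood Confidence Intervals for Nonparametric Density Estimation," *Biometrika*, 83, 329–341.

Csörgő, M., and Nasari, M. M. (2015), "Inference from Small and Big Data Sets with Error Rates," *Electronic Journal of Statistics*, 9, 535–566.

Gasser, T., Müller, H.-G., and Mammitzsch, V. (1985), "Kernels for Nonparametric Curve Estimation," *Journal of the Royal Statistical Society B*, 47, 238–252.

Gerlovina, I., and Hubbard, A. E. (2021), "General Order Adjusted Edgeworth Expansions for Generalized t-Tests," arXiv:2105.07406.

Hall, P. (1992a), "Effect of Bias Estimation on Coverage Accuracy of Bootstrap Confidence Intervals for a Probability Density," *Annals of Statistics*, 20, 675–694.

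Hall, P. (1992b), *The Bootstrap and Edgeworth Expansion*, Springer.

Mammen, E. (1993), "Bootstrap and Wild Bootstrap for High Dimensional Linear Models," *Annals of Statistics*, 21, 255–285.

Nasari, M. M. (2016), "Pivotal Quantities with Arbitrary Small Skewness," arXiv:1605.05985.

Stromquist, W., and Woodall, D. R. (1985), "Sets on Which Several Measures Agree," *Journal of Mathematical Analysis and Applications*, 108, 241–248.

Withers, C. S., and Nadarajah, S. (2008), "Edgeworth and Cornish Fisher Expansions and Confidence Intervals for the Distribution, Density and Quantiles of Kernel Density Estimates," *Statistica*, 68.

---

# Supplement

Part S.I proves one uniform expansion for self-normalized sums. Parts S.II and S.III apply it to densities and to regression. The symbols $c$ and $C$ denote positive constants that may change between uses.

## S.I A Generic Edgeworth Expansion

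### S.I.1 Notation and Assumptions

Let $S$ and $V$ be the coordinate sums of $n$ independent copies of $(\xi,\zeta)$, where $\zeta\ge0$. Let $\varphi(\omega_1,\omega_2)$ be the characteristic function of $(S,V)$. For some $\epsilon\in[n^{-1/2},1]$, assume:

- **(C1)** $n\mathbb E\xi^2=n\mathbb E\zeta=1$, and $\eta:=n\mathbb E\xi\in[-1,1]$.
- **(C2)** $n\mathbb E(|\xi|+\sqrt\zeta)^r\le C_r\epsilon^{r-2}$ for all $r\ge2$.
- **(C3)** $|\varphi(\omega_1,\omega_2)|\le\exp(-c\min\{\omega_1^2,\epsilon^{-2}\})$ for all $\omega_1,\omega_2$.

On functions of $(s,v)$, write $\partial=\partial_s$ and define
$$
\mathcal D_r=\sum_{i+2j=r}\frac{n\mathbb E[\xi^i\zeta^j]}{i!\,j!}\partial^i\partial_v^j,\qquad
\Delta=\mathcal D_2=\tfrac12\partial^2+\partial_v .
$$
Give $\mathcal D_r$ weight $r-2$ and $1/n$ weight 2. Let $\mathcal P_r$ be the part of weight $r$ in the formal series
$$
\exp\Big\{n\log\Big(1+\frac1n\sum_{j\ge2}\mathcal D_j\Big)-\Delta\Big\}.
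$$
For $r\ge1$, $\mathcal P_r-\mathcal D_{r+2}$ is a polynomial in $\mathcal D_2,\dots,\mathcal D_{r+1}$ with no constant term. The coefficients of $\mathcal P_r$ are $O(\epsilon^r)$, and its parity in $\partial$ is that of $r$. Finally, let
$$
G(s,v)=\Phi(z_2\sqrt v-s)-\Phi(z_1\sqrt v-s),\qquad\langle\mathcal P\rangle=(\mathcal PG)(0,1).
$$

### S.I.2 Main Expansion

**Lemma 1.** *Under (C1)–(C3), for every $R\ge1$,*
$$
\mathbb P[z_1\sqrt V\le S\le z_2\sqrt V]=G(\eta,1)+\sum_{r=1}^{R-1}\langle\mathcal P_r\rangle+O(|\eta|\epsilon+\epsilon^R).
$$
*The bound is locally uniform in $z_1<z_2$, and otherwise depends only on $R$ and the constants in (C2) and (C3).*

*Proof.* We may take $R\ge2$ and $\epsilon$ small. Rosenthal's inequality and (C2) give $\mathbb E|V-1|^R=O(\epsilon^R)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(1/2,3/2)$, and equal to one on $[3/4,5/4]$. Put
$$
F(s,v)=\chi(v)\mathbf 1\{z_1\sqrt v\le s\le z_2\sqrt v\}.
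$$
Let $S'=S+\epsilon^{2R}N$, with $N$ standard Normal and independent of the data. Outside an event of probability $O(\epsilon^R)$, we have $\chi(V)=1$ and $|S'-S|\le2\epsilon^R\sqrt V$. The claimed expansion is Lipschitz in $(z_1,z_2)$. By moving these endpoints by $\pm2\epsilon^R$, it therefore suffices to expand $\mathbb EF(S',V)$.

The Fourier transform of $F$ is
$$
\hat F(\omega)=\int\chi(v)\sqrt v\,e^{-\mathrm i\omega_2v}\int_{z_1}^{z_2}e^{-\mathrm i\omega_1y\sqrt v}\,dy\,dv .
$$
Integration by parts in $v$ gives, for every integer $q\ge0$,
$$
|\hat F(\omega)|\le C_q\{(1+|\omega_1|)/(1+|\omega_2|)\}^q.\tag{S.1}
$$
Fourier inversion applies after the Gaussian smoothing, so
$$
\mathbb EF(S',V)=(2\pi)^{-2}\int\hat F(\omega)\varphi(\omega)e^{-\epsilon^{4R}\omega_1^2/2}\,d\omega .
$$
By (C3) and (S.1) with $q=2$, the region $|\omega_1|>\epsilon^{-1/4}$ contributes $O(\epsilon^{-6R}e^{-c/\sqrt\epsilon})$. By (S.1) with $q$ large, the region $|\omega_1|\le\epsilon^{-1/4}$, $|\omega_2|>\epsilon^{-1/2}$ contributes $O(\epsilon^R)$.

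On the remaining region let $\varrho=1+|\omega_1|+|\omega_2|^{1/2}$, so that $\epsilon\varrho^3\le27\epsilon^{1/4}$. Taylor's theorem and (C2) give
$$
n\big(\mathbb Ee^{\mathrm i(\omega_1\xi+\omega_2\zeta)}-1\big)=\mathrm i\eta\omega_1+\sum_{r=2}^{R+1}\mathcal D_r(\mathrm i\omega)+O(\epsilon^R\varrho^{R+2}).
$$
In the resulting series for $\log\varphi$, terms of weight $r\ge1$ are $O((\epsilon\varrho^3)^r)$. Terms containing $\eta$, other than $\mathrm i\eta\omega_1$, total $O(|\eta|\epsilon^2\varrho^3)$. Exponentiating,
$$
\varphi=e^{\mathrm i\eta\omega_1+\mathrm i\omega_2-\omega_1^2/2}\Big\{1+\sum_{r=1}^{R-1}\mathcal P_r(\mathrm i\omega)+O\big((\epsilon^R+|\eta|\epsilon^2)\varrho^C\big)\Big\}.
$$
By (S.1), $|\hat F|e^{-\omega_1^2/2}$ is integrable against every power of $\varrho$. The remainder therefore contributes $O(\epsilon^R+|\eta|\epsilon^2)$. For the same reason we may, at cost $O(\epsilon^R)$, drop the smoothing factor from the main term and integrate it over the whole plane.

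The result is $(1+\sum_r\mathcal P_r)G$ evaluated at $(\eta,1)$, since $\mathbb EF(s+N,v)=G(s,v)$ near $v=1$. Finally, $(\mathcal P_rG)(\eta,1)=\langle\mathcal P_r\rangle+O(|\eta|\epsilon^r)$. ∎

We will verify (C3) from two facts. First, if a random variable $\Omega$ has $\mathbb P[\Omega=0]\ge1/2$, and $\Omega'$ is an independent copy, then
$$
1-|\mathbb Ee^{\mathrm i\Omega}|^2=\mathbb E[1-\cos(\Omega-\Omega')]\ge\mathbb E[1-\cos\Omega].\tag{S.2}
$$
Second, if $g$ has a continuous, nonvanishing derivative on a compact interval $J$, then
$$
\int_J\{1-\cos(\beta_1g+\beta_2g^2)\}\,du\ge c\min\{1,\beta_1^2+\beta_2^2\}.\tag{S.3}
$$
To see this, change variables to $y=g(u)$. The bound follows from Taylor's theorem for small $|\beta|$, from van der Corput's lemma for large $|\beta|$, and from continuity and positivity in between.

### S.I.3 Computing the Terms of the Expansion

The function $U(\tau,s,v)=\Phi\big((z\sqrt{v+\tau-1}-s)/\sqrt\tau\big)$ solves $\partial_\tau U=\Delta U$, and $U(\tau,s,1)=\Phi(z-s/\sqrt\tau)$. Differentiating at $\tau=1$, $s=0$ gives
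$$
\langle\partial^i\Delta^j\rangle=(-1)^{i+j}(i/2)_j\{\Phi^{(i)}(z_2)-\Phi^{(i)}(z_1)\},\tag{S.4}
$$
where $(y)_j=y(y+1)\cdots(y+j-1)$. Three consequences will be used:

1. $\langle\Delta^j\rangle=0$ for $j\ge1$.
2. If $\mathcal E$ is homogeneous of degree $r$, where $\partial$ has degree 1 and $\Delta$ degree 2, then $\langle\Delta\mathcal E\rangle=-(r/2)\langle\mathcal E\rangle$.
3. If $z_1=-z_2$, then $\langle\mathcal P_r\rangle=0$ for odd $r$.

For the rest of this section let $\zeta=\xi^2$ and $(z_1,z_2)=(-z,z)$. Then $\mathcal D_r=\kappa_rD_r$, where $\kappa_r=n\mathbb E\xi^r$ and $D_r$ is the coefficient of $y^r$ in $\exp(y\partial-y^2\partial^2/2+y^2\Delta)$. Explicitly,
$$
\begin{aligned}
D_3&=\partial\Delta-\tfrac13\partial^3,&
D_4&=\tfrac12\Delta^2-\tfrac1{12}\partial^4,\\
D_5&=\tfrac12\partial\Delta^2-\tfrac13\partial^3\Delta+\tfrac1{20}\partial^5,&
D_6&=\tfrac16\Delta^3-\tfrac1{12}\partial^4\Delta+\tfrac1{45}\partial^6 .
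\end{aligned}
$$
Up to polynomials in $\Delta$ alone,
$$
\begin{aligned}
\mathcal P_2&=\mathcal D_4+\tfrac12\mathcal D_3^2,\\
\mathcal P_4&=\mathcal D_6+\mathcal D_3\mathcal D_5+\tfrac12\mathcal D_4^2+\tfrac12\mathcal D_3^2\mathcal D_4+\tfrac1{24}\mathcal D_3^4\\
&\quad-\tfrac1{2n}\{(\Delta^2+2\Delta)\mathcal D_4+(\Delta^2+4\Delta+2)\tfrac12\mathcal D_3^2\}.
\end{aligned}
$$
By consequence 2, the last line contributes $-\langle\mathcal P_2\rangle/n$.

Let $H_i=\mathrm{He}_{2i-1}(z)/z$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. For $i\ge1$, (S.4) reads $\langle\partial^{2i}\Delta^j\rangle=2z\phi(z)(-1)^{j+1}(i)_jH_i$. This gives the following values.

| $\mathcal E$ | $\langle\mathcal E\rangle/(2z\phi(z))$ |
|---|---|
| $D_4$ | $H_2/12=b_1$ |
| $D_3^2/2$ | $-H_1-2H_2/3-H_3/18=-b_2$ |
| $D_6$ | $-H_2/6-H_3/45=c_1$ |
| $D_3D_5$ | $3H_1+3H_2+29H_3/60+H_4/60=c_2$ |
| $D_4^2/2$ | $H_2/4-H_4/288=c_3$ |
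| $D_3^2D_4/2$ | $-6H_1-4H_2+H_3/6+H_4/9+H_5/216=c_4$ |
| $D_3^4/24$ | $-5H_2-10H_3/3-5H_4/9-5H_5/162-H_6/1944=c_5$ |

Write $Q_j(\kappa)$ for $Q_j$ with $\kappa_r$ in place of $a_r$. We have shown that
$$
\langle\mathcal P_2\rangle=2z\phi(z)Q_1(\kappa),\qquad
\langle\mathcal P_4\rangle=2z\phi(z)\{Q_2(\kappa)-Q_1(\kappa)/n\}.\tag{S.5}
$$

## S.II Density Estimation and Inference

### S.II.1 Proof of Theorem 1

Let $p=\lambda/n$, $Z_i=M(X_{h,i})/\vartheta_2-p$ and $\sigma^2=n\mathbb EZ^2\asymp nh$. Set $\xi=Z/\sigma$, $\zeta=\xi^2$ and $\epsilon=(nh)^{-1/2}$. Then $f(x)\in I$ exactly when $S^2\le t(V-S^2/n)$, that is, when
$$
S^2\le t_nV,\qquad t_n=t/(1+t/n).
$$
Taylor's theorem gives $\eta=O(\sqrt{nh}\,h^k)$. The theorem is trivial if $|\eta|>1$, so we may assume (C1). Condition (C2) follows from $\mathbb E|Z|^r=O(h)$.

For (C3), note that $\omega_1\xi+\omega_2\zeta$ is a constant plus $\Omega=\beta_1g+\beta_2g^2$. Here $g=M(X_{h,i})/\vartheta_2$ and $\beta_1+2p\beta_2=\omega_1/\sigma$. By (S.3), $\mathbb E[1-\cos\Omega]\ge ch\min\{1,\omega_1^2\epsilon^2\}$, and (S.2) gives (C3).

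Suppose first that $f$ is constant near $x$. Then $\eta=0$ and $\mathbb EZ^r=p\mu_r(p)$ for polynomials $\mu_r$, with
$$
\mu_2=1-p,\qquad\mu_3=a_3-3p+2p^2,\qquad\mu_4=a_4-4a_3p+6p^2-3p^3,
$$
and $\mu_r=a_r-ra_{r-1}p+O(p^2)$ for $r\ge3$. Thus $\kappa_r=\lambda^{1-r/2}\tilde a_r$, where
$$
\tilde a_r=\mu_r/\mu_2^{r/2}=a_r+p\,(ra_r/2-ra_{r-1})+O(p^2),\qquad r\ge3.\tag{S.6}
$$
Apply Lemma 1 at $t_n$, and expand $t_n$ in powers of $1/n=p/\lambda$. For every $J$ we obtain
$$
\mathbb P[f(x)\in I]=1-\alpha+2z\phi(z)\sum_{j=1}^J\frac{q_j(p)}{\lambda^j}+O(\lambda^{-J-1}),\tag{S.7}
$$
where $q_j(p)=\sum_iq_{ji}p^i$ is analytic near zero and depends only on $M$ and $t$. By (S.5) and $t_n=t-t^2/n+O(n^{-2})$,
$$
\begin{aligned}
q_1(p)&=Q_1(\tilde a)-tp/2,\\
q_2(p)&=Q_2(\tilde a)-p\big\{[1+t(1-t)/2]Q_1+t^2\partial_tQ_1\big\}+O(p^2).
\end{aligned}\tag{S.8}
$$
In particular $q_{10}=Q_1$, $q_{11}=Q_0$ and $q_{20}=Q_2$. Taking $J=2$ proves the theorem in this case.

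For general $f\in\mathcal F_k$, evenness of $M$ gives $\mathbb EZ^r=p\{\mu_r(p)+O(h^2)\}$. This changes (S.5) by $O(h^2/\lambda)=O(h/n)$. The bias adds $O(\eta^2+|\eta|\epsilon)=O(nh^{1+2k}+h^k)$, because $G(\eta,1)$ is even in $\eta$. ∎

### S.II.2 Kernels with Prescribed Shape

**Lemma 2.** *Let $a_2=1$, and suppose $(a_{2+i+j})_{0\le i,j\le2}$ is positive definite. For every even $k\ge2$, some infinitely differentiable kernel satisfies Assumption 2.2 and has these values of $a_3,\dots,a_6$.*

*Proof.* Let $\mathcal C$ be the convex cone generated by the vectors $\Theta(g)=(\int g^2,\dots,\int g^6)$, for $g\in C_c^\infty(0,1)$. Its closure contains $(y^2,\dots,y^6)$ for every real $y$.

If a nonzero linear form $\ell$ is nonnegative on $\mathcal C$, then $\sum_r\ell_ry^{r-2}$ is a nonnegative polynomial. It is therefore a sum of squares of polynomials of degree at most two, and positive definiteness gives $\ell(a)>0$. Hence $a$ is interior to $\mathcal C$. We can thus write $a=\sum_qw_q^0\Theta(g_q)$, a finite sum in which all $w_q^0>0$ and the $\Theta(g_q)$ span $\mathbb R^5$.

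For $w$ near $w^0$, place dilates of the $g_q$ on consecutive intervals of lengths $w_q/2$, starting at zero, and extend evenly. The resulting smooth function $M_w$ has $\Theta(M_w)=\sum_qw_q\Theta(g_q)$.

It remains to fix the order. Let $l,j$ range over $0,2,\dots,k$. Choose smooth even functions $\psi_j$, supported in $1\le|u|\le2$, with $\int u^l\psi_j=\mathbf 1\{l=j\}$. Put $\beta_j(w)=\mathbf 1\{j\in\{0,k\}\}-\int u^jM_w$ and
$$
M(u)=M_w(u)+\sum_j\beta_j(w)\tau^{j+1}\psi_j(\tau u).
$$
This function has order $k$ for every $\tau>0$. For small $\tau$ its two parts have disjoint supports, so
$$
\int M^r=\sum_qw_q\int g_q^r+\tau^{r-1}\int\Big(\sum_j\beta_j(w)\tau^j\psi_j\Big)^r .
$$
For $r=2,\dots,6$, the right side is smooth in $(\tau,w)$. At $(0,w^0)$ it equals $a$ and has a surjective derivative in $w$. The implicit function theorem gives $\Theta(M)=a$ for some small $\tau>0$. Rescaling the support into $[-1,1]$ completes the proof. ∎

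### S.II.3 Proof of Theorem 2

**Part (a).** Cauchy–Schwarz gives $a_3^2\le a_4$. If $1\le t<3$, then $b_1<0\le b_2$, so $Q_1<0$. If $t<1$, then
$$
Q_1\le(b_1-b_2)a_4=-a_4(2t^2+t+3)/36<0 .
$$
In both cases (S.7) gives $\mathrm{CE}\gtrsim\epsilon^2$.

Next take $f(y)=(c_0+C_0)/2+\beta(y-x)^k$ near $x$, with $\beta=c\min\{1,(nh^{1+2k})^{-1/2}\}$ and $c$ small. Then $f\in\mathcal F_k$, $|\eta|\le1$ and $\eta^2\asymp\min\{1,nh^{1+2k}\}$. Since $\Phi(z-\eta)-\Phi(-z-\eta)\le1-\alpha-c\eta^2$, Lemma 1 gives
$$
\mathrm{CE}\ge c\eta^2-C(|\eta|\epsilon+\epsilon^2)\ge c\eta^2/2-C'\epsilon^2 .
$$
The two bounds together give $\mathrm{CE}\gtrsim\epsilon^2+\eta^2$. Theorem 1 gives the reverse bound, as $2h^k\le(nh)^{-1}+nh^{1+2k}$.

**Attainability in (b).** Apply Lemma 2 with $(a_3,\dots,a_6)=(0,1,0,2)$. Then $Q_1=0$, and Theorem 1 with $h=n^{-1/2}$ gives $\mathrm{CE}=O(n^{-1})$.

**Attainability in (c).** Let $u=t-3>0$, $P=u^2+8u+12$ and $r=b_1/b_2=3u/(2P)\in(0,3/16)$. The equations $Q_1=Q_0=0$ are equivalent to
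$$
a_4=a_3^2/r,\qquad(t+3)(t-1)a_3^2-6t(t+1)a_3+9t=0.\tag{S.9}
$$
The quadratic has discriminant $36t\{(t-1)(t+1)^2+4\}>0$, and both roots are positive. Fix either root, and write
$$
a_5=a_3a_4+y,\qquad a_6=a_4^2+\frac{y^2}{a_4-a_3^2}+w .
$$
The matrix in Lemma 2 is positive definite exactly when $w>0$. With $\Gamma=c_1+c_3+(c_2+c_4)r+c_5r^2$,
$$
Q_2=c_1w+\Big\{\frac{c_1y^2}{a_4-a_3^2}+c_2a_3y+a_4^2\Gamma\Big\}.
$$
The polynomial in braces has discriminant $a_4D/(1-r)$, where $D=c_2^2r(1-r)-4c_1\Gamma$. Substitution gives $90c_1=12-7u-2u^2$, $60c_2=u^3+17u^2+70u+54$, and
$$
\begin{aligned}
4320P^2\Gamma={}&10u^7+92u^6-882u^5-14184u^4-66900u^3\\
&-137232u^2-109728u-20736,\\
388800P^2D={}&242u^9+7577u^8+102284u^7+778305u^6+3655056u^5\\
&+10864176u^4+20018736u^3+21116052u^2+10355040u+995328 .
\end{aligned}
$$
Thus $D>0$, and the polynomial in braces has a simple real zero, including when $c_1=0$. It therefore takes the value $-c_1w$ for all small $w>0$. Lemma 2 supplies a kernel with $Q_0=Q_1=Q_2=0$. For $k\ge4$ and $h\asymp n^{-1/2}$, the remainder in Theorem 1 is $O(n^{-3/2})$.

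**Lower bounds in (b), (c) and (d).** We use only densities that are constant near $x$. Since $nh\ge n^\delta$, we can choose $J\ge2$ so that the remainder in (S.7) is $O(n^{-3})=O(h^2/n)$. Because $p^i\lambda^{-j}=n^{-j}p^{i-j}$, the terms with $i\ge j+2$ also total $O(h^2/n)$.

The other terms form a Laurent polynomial in $f(x)\in[c_0,C_0]$, with powers from $-J$ to $1$. Up to fixed nonzero factors, its coefficients for the powers $1,0,-1,-2$ are
$$
\frac hn\{q_{12}+O(n^{-1})\},\quad
\frac{Q_0+O(n^{-1})}n,\quad
\frac{Q_1+q_{21}/n+O(n^{-2})}{nh},\quad
\frac{Q_2+O(n^{-1})}{(nh)^2}.
$$
All norms on a finite-dimensional space are equivalent. Hence CE is at least a constant times the absolute value of each coefficient, minus $Ch^2/n$.

If $Q_1\ne0$ or $Q_0\ne0$, it follows that $\mathrm{CE}\gtrsim1/n$. When $t=3$, $Q_1=0$ forces $a_3=0$ and then $Q_0=-3/2$. This proves (b).

Now let $t>3$ and $Q_1=Q_0=0$, so that (S.9) holds and $a_3>0$. Then $q_{12}$ is the coefficient of $p^2$ in
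$$
(1-p)^3q_1(p)=b_1(1-p)\mu_4-b_2\mu_3^2-tp(1-p)^3/2 .
$$
Thus $q_{12}=-4(b_2-b_1)a_3-t(t-2)/2<0$. Hence $\mathrm{CE}\gtrsim h/n$, which completes (c) and absorbs the error $Ch^2/n$ in what follows.

If $Q_2\ne0$, then $\mathrm{CE}\gtrsim\max\{h/n,(nh)^{-2}\}\ge n^{-4/3}$. If $q_{21}\ne0$, then $\mathrm{CE}\gtrsim\max\{h/n,1/(n^2h)\}\ge n^{-3/2}$. To prove (d), it remains to rule out $Q_2=q_{21}=0$ when $\alpha=0.05$.

Compute $q_{21}$ from (S.6) and (S.8), and subtract $3Q_2=0$ to eliminate $a_6$. This gives
$$
\begin{aligned}
q_{21}={}&\{c_2(a_3-3)-6c_1\}a_5-5c_2a_3a_4+c_3a_4(a_4-8a_3)\\
&+2c_4a_3(a_3a_4-3a_4-2a_3^2)+3c_5a_3^3(a_3-4)-t^2\Big\{\frac{a_4}{12}-\frac{(t+1)a_3^2}9\Big\}.
\end{aligned}
$$
To the digits shown, $t=3.841459$ and
$$
(c_1,\dots,c_5)=(0.05215,\ 2.09225,\ 0.05360,\ -6.44124,\ 4.47492).
$$
For each solution of (S.9), the equation $q_{21}=0$ determines $a_5$:

| $a_3$ | $a_4$ | $q_{21}$ | $a_5$ | $Q_2-c_1a_6$ |
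|---|---|---|---|---|
| 0.32864 | 1.6634 | $10.985-5.902a_5$ | 1.861 | 0.323 |
| 5.41165 | 451.05 | $4.733a_5-8.475\times10^4$ | $1.791\times10^4$ | $1.32\times10^5$ |

The sign of the last column is not sensitive to rounding: it is positive whenever $a_5>1.40$ in the first row and $a_5>6300$ in the second. Since $c_1>0$ and $a_6>0$, we get $Q_2>0$ in both cases, a contradiction. ∎

### S.II.4 Proof of Corollary 1

For $\rho\ge1$, put $y=5\rho^3/2$ and $P_2(u)=(3u^2-1)/2$. On $[-1,1]$,
$$
2M_\rho(u)=1-yP_2(\rho u)\mathbf 1\{|u|\le1/\rho\}.
$$
This kernel is even, with $\int M_\rho=1$ and $\int u^2M_\rho=0$. The averages of $P_2,P_2^2,P_2^3,P_2^4$ over $[-1,1]$ are $0,\frac15,\frac2{35},\frac3{35}$. Hence
$$
\frac{a_3^2}{a_4}=\frac{(\rho+3y^2/5-2y^3/35)^2}{(\rho+y^2/5)(\rho+6y^2/5-8y^3/35+3y^4/35)} .
$$
This ratio exceeds $0.79$ at $\rho=1$. It vanishes somewhere in $(1,2)$, because the expression being squared changes sign there. It therefore equals $b_1/b_2\in(0,3/16)$ at some $\rho^*$, where $Q_1=0$. Theorem 1 gives the rate.

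For $\alpha=0.05$, $b_1/b_2=0.06493$. The ratio is $0.06658$ at $\rho=1.40$ and $0.05937$ at $\rho=1.41$, and the root between them is approximately $1.402$. ∎

## S.III Regression Estimation and Inference

### S.III.1 Proof of Theorem 3

Define
$$
\sigma_K^2=nh\int K(u)^2g_2(x+uh)\,du,\qquad\sigma_W^2=nh\int W(u)g_2(x+uh)\,du .
$$
Both have exact order $nh$. Set $\xi=K(X_{h,i})e/\sigma_K$, $\zeta=W(X_{h,i})e^2/\sigma_W^2$ and $\epsilon=(nh)^{-1/2}$. Then $T=(\sigma_K/\sigma_W)S/\sqrt V$. The event $V=0$ has probability $O(\epsilon^R)$ for every $R$ and can be ignored.

Since $g_1(x)=0$, we have $\eta=O(\sqrt{nh}\,h^k)$, and we may again assume $|\eta|\le1$. Condition (C2) follows from Assumption 3.1(i). For (C3), let $\Omega=\omega_1\xi+\omega_2\zeta$. On the interval in Assumption 3.2, $\Omega=\beta_1K+\beta_2K^2$ with $\beta_1=\omega_1e/\sigma_K$. Integrating (S.3) against $c_0\pi(de)$ gives $\mathbb E[1-\cos\Omega]\ge ch\min\{1,\omega_1^2\epsilon^2\}$, and (S.2) applies.

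**Part (a).** Expand $g_r(x+uh)$ to degree $k-1$ and use (3). This gives $\sigma_K/\sigma_W=1+O(h^k)$ and, for $2\le r=i+2j\le R+1$,
$$
n\mathbb E[\xi^i\zeta^j]=\gamma_i\nu_r+O(h^k),\qquad
\nu_r=nh\,\sigma_W^{-r}\int W(u)^{r/2}g_r(x+uh)\,du=O(1).
$$
The sum $\sum_{i+2j=r}\gamma_i\partial^i\partial_v^j/(i!j!)$ equals $\Delta^{r/2}/(r/2)!$ for even $r$, and zero for odd $r$. So each of $\mathcal P_1,\dots,\mathcal P_{R-1}$ is a polynomial in $\Delta$ without constant term, plus an operator with coefficients $O(h^k)$. By (S.4), $\langle\mathcal P_r\rangle=O(h^k)$. Lemma 1 yields
$$
\mathbb P[z_1\le T\le z_2]=\Phi(z_2-\eta)-\Phi(z_1-\eta)+O(h^k+\epsilon^R).
$$
Removing $\eta$ costs $O(|\eta|)$ in general, and $O(\eta^2)$ when $z_1=-z_2$.

**Part (b).** Here $\eta=0$. If $\int K^2\ne\int W$, the limit of $T$ is not standard Normal. Otherwise $\sigma_K=\sigma_W$. Suppose (3) fails for $l=0$, and let $r\in\{3,\dots,R+1\}$ be the smallest value of $i+2j$ at which it does.

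Each of $\mathcal D_2,\dots,\mathcal D_{r-1}$ is zero or a multiple of a power of $\Delta$. By Lemma 1, the error of the Normal approximation is $\langle\mathcal D_r\rangle+O(\epsilon^{r-1})$.

We can write $\mathcal D_r=\epsilon^{r-2}\sum_jd_j\partial^{r-2j}\Delta^j$, with $d_j$ not depending on $n$. Since $\mathbb Ee^r\ne0$, the failure of (3) means that $d_j\ne0$ for some $j<r/2$. The functions $1,\Phi',\Phi'',\dots$ are linearly independent. Hence, by (S.4), $\langle\mathcal D_r\rangle$ has exact order $\epsilon^{r-2}$ for some $z_1<z_2$. As $r-2<R$, this contradicts the hypothesis.

**Part (c).** Now $\zeta=\xi^2$, $\eta=\kappa_3=0$ and $\kappa_4\asymp\epsilon^2$. By Lemma 1 and (S.5), the coverage error is $z\phi(z)(t-3)\kappa_4/6+O(\epsilon^4)$. ∎

### S.III.2 Proof of Theorem 4

We first construct $(A,B)$ as a random vector with finitely many values. For $i\ge1$ and $2\le i+2j\le R+1$, let
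$$
\psi_{ij}(A,B)=A^iB^j-\gamma_iB^{j+i/2}.
$$
We seek $B>0$, $\mathbb E\psi_{ij}(A,B)=0$ for all these indices, $\mathbb EA=1$, and $\mathbb EA^2\le1+\varepsilon$.

Let $N$ have the Gauss–Hermite law with $R+2$ atoms, so that $\mathbb EN^i=\gamma_i$ for $i\le R+1$. Let $\tilde B$ be independent of $N$ and uniform on $\{1,\dots,R+2\}$, and put $\tilde A=\tilde B^{1/2}N$. Then
$$
\psi_{ij}(\tilde A,\tilde B)=(\tilde B^{1/2})^{i+2j}(N^i-\gamma_i)
$$
has mean zero. These functions and the constant 1 are linearly independent polynomials, of degree at most $R+1$ in each of $\tilde B^{1/2}$ and $N$. They remain linearly independent on the $(R+2)\times(R+2)$ grid of atoms. By perturbing the positive probabilities on this grid, we can therefore give the $\psi_{ij}$ any sufficiently small vector of means.

For large $H$, let $w=H^{-5/2}$ and choose the means
$$
\mathbb E\psi_{ij}(\tilde A,\tilde B)=-(1-w)(1-\gamma_i)H^{5/2-i-2j}.
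$$
These tend to zero, because the only index with $i+2j=2$ has $\gamma_i=1$. Let $(A,B)$ equal $(1,1)$ with probability $1-w$, and $(H\tilde A,H^2\tilde B)$ with probability $w$. Then $\mathbb E\psi_{ij}(A,B)=0$, while $\mathbb EA$ and $\mathbb EA^2$ tend to one as $H\to\infty$. Dividing $A$ by $\mathbb EA$ and $B$ by $(\mathbb EA)^2$ gives the required law. Denote its atoms by $(A_q,B_q)$ and their probabilities by $\pi_q$.

We now remove the randomness. Stromquist and Woodall (1985) prove that, given finitely many nonatomic probability measures on an interval and a number in $[0,1]$, some finite union of intervals has that mass under all of them.

Let $J$ be the interval in Assumption 3.2 for $K_0$. Consider the functions $\mathbf 1_J$ and $u^lK_0^r$, for $0\le l\le k$ and $1\le r\le R+1$. Apply the cited result repeatedly to their normalized positive and negative parts, each time on the set not yet allocated. This partitions $\mathcal U$ into finite unions of intervals $E_q$ such that $\int_{E_q}g=\pi_q\int g$ for every listed function $g$.

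Set $(A(u),B(u))=(A_q,B_q)$ on $E_q$. Then, for $1\le i+2j\le R+1$ and $0\le l\le k$,
$$
\int u^lK^iW^j=\mathbb E[A^iB^j]\int u^lK_0^{i+2j}.
$$
This gives (3), the moment conditions on $K$, and the stated bias and variance constants. Finally, any $E_q$ with $A_q\ne0$ contains a subinterval of $J$, on which the last condition of Assumption 3.2 holds. ∎
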